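# LIMITS ON ESTIMATING THE REPRODUCING KERNEL DIMENSION-REDUCTION SPACE WHEN THE COVARIANCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Let a response $Y$ depend on a process $X$ through $p$ indices in the closed span $L_X^2$. Loève's isometry carries the span of the indices onto a subspace of the reproducing kernel Hilbert space (RKHS) of $X$. We ask whether this subspace can be estimated in the RKHS norm when the covariance is unknown. Given countably many statistics of finite samples, every infinite-dimensional Gaussian model with continuous paths has arbitrarily small perturbations, with the same indices and response, in which almost surely no nonzero linear combination of the statistics even belongs to the RKHS. Now let $n$ curves be observed at $J_n\to\infty$ points, with $J_n/n\to\gamma<\infty$, and measure angles in the RKHS of those points. Over nondegenerate Gaussian models in which sliced inverse regression is exhaustive, the smallest limiting squared tangent that can be guaranteed is exactly $\gamma$, whatever the link function.

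*Key words and phrases.* Functional data, minimax lower bound, nuclear dominance, sliced inverse regression.

**1. Introduction.** Inverse regression [Li (1991)] looks for a few linear functionals of a predictor that carry all of its information about a response. Hsing and Ren (2009), henceforth HR, formulated the method for second-order processes. Their target has two isometric copies, a space of random variables and a space of functions. This paper shows that the two copies pose very different statistical problems.

Let $T$ be a compact metric space, and let $\{X_t,t\in T\}$ have mean zero, continuous paths and a continuous covariance $R$. We assume throughout that its closed linear span $L_X^2$ is infinite-dimensional. The map $\Psi_X(\zeta)=\mathrm E(\zeta X)$ is an isometry from $L_X^2$ onto the RKHS $\mathcal H_R$. Call $(X,Y)$ a *model*, with orthonormal indices $\xi_1,\ldots,\xi_p\in L_X^2$, if the following conditions of HR hold:

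(IR1) Given $\xi=(\xi_1,\ldots,\xi_p)^T$, the response $Y$ is independent of $X$.

(IR2) The regression of each $\zeta\in L_X^2$ on $\xi$ is linear.

The model is *Gaussian* if $X$ is Gaussian, in which case (IR2) is automatic. The number $p$ is taken to be known. With $f_j=\Psi_X(\xi_j)$, the two targets are
$$L^2_{X,e}=\operatorname{span}\{\xi_1,\ldots,\xi_p\},\qquad \mathcal H_{X,e}=\operatorname{span}\{f_1,\ldots,f_p\}.$$

HR proved that the paths of $\mathrm E(X|Y)$ lie in $\mathcal H_{X,e}$, although those of a Gaussian $X$ lie outside $\mathcal H_R$. They also estimated $L^2_{X,e}$ consistently. Their convergent approximation to $f_j$, formula (23) of that paper, involves the unknown $R$. Can $\mathcal H_{X,e}$ be estimated in the norm of $\mathcal H_R$ from the data alone?

For completely observed curves the answer is no. One cannot guarantee even a single nonzero element of $\mathcal H_R$ (Theorem 3), and consistency can remain impossible when a dense subspace of $\mathcal H_R$ is supplied (Theorem 4). For curves observed at $J_n$ points, in the norm of those points, we find the exact asymptotic error for Gaussian models (Theorem 6). We also find it for single-index models satisfying a fourth-moment condition (Theorem 7). Both results assume nonsingular covariance matrices and exhaustive slicing. HR conjectured that their assumption $J_n=o(n)$ can be relaxed for estimating the indices. For $\mathcal H_{X,e}$, that assumption turns out to be necessary.

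The closest earlier results concern other targets or other norms. Chen et al. (2023) obtain root-$n$ consistency for the inverse regression space in a known Hilbert space containing the paths, and minimax rates for the representers of the indices. Lin, Zhao and Liu (2018) show that multivariate sliced inverse regression (SIR) is consistent exactly when the dimension is $o(n)$, and Lin et al. (2021) give minimax rates. Johnstone and Lu (2009) found the same threshold for principal components. In those three papers the model changes with $n$ and the direction itself becomes hard to find. Our lower bounds hold in one fixed model, and Theorems 3 and 6 hold even if the indices are revealed. The criterion for a Gaussian path to belong to a given RKHS is due to Driscoll (1973) and Lukić and Beder (2001); see Steinwart (2019) for the power spaces used below. We show that, when $R$ is unknown, the same criterion governs arbitrary statistics.

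Section 2 introduces the perturbations and norms. Sections 3 and 4 treat complete and discrete observation, Section 5 gives examples, and Section 6 contains the proofs. Measurement error and the exact constant for non-Gaussian models with $p>1$ are not considered.

**2. Neighboring models and power spaces.** Our lower bounds are local, in the following sense.

DEFINITION 1. Let $(X^0,Y)$ be a Gaussian model with covariance $R^0$. A model $(X,Y)$ on the same probability space, with the same indices, is a *$\delta$-neighbor* of it if
$$L_X^2=L_{X^0}^2\quad\text{and}\quad \mathrm E\sup_t|X_t-X_t^0|^2\le\delta^2 .$$

A neighbor is Gaussian, and it has the same link function and the same SIR eigenvalues as the original model.

Fix a Borel probability measure $\mu$ on $T$ with full support, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $Q$ be the integral operator with kernel $R$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. For $0<\theta\le1$, the power space $\mathcal H_R^\theta$ is the range of $Q^{\theta/2}$, with
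$$\|h\|_\theta^2=\sum_j\lambda_j^{-\theta}\langle h,\phi_j\rangle^2 .$$
By Mercer's theorem, $\mathcal H_R^1=\mathcal H_R$.

PROPOSITION 1. *Let $(X^0,Y)$ be a Gaussian model, let $\Delta:L^2(\mu)\to C(T)$ be linear with norm at most $\tau<1$, and put $\Phi=I+\Delta$ and $X=\Phi X^0$. Then:*

(a) *$(X,Y)$ is a $\delta$-neighbor with $\delta^2=\tau^2\mathrm E\|X^0\|^2$. Each eigenvalue of the covariance operator changes by a factor between $(1-\tau)^2$ and $(1+\tau)^2$.*

(b) *$\Phi$ is an isometry from $\mathcal H_{R^0}$ onto $\mathcal H_R$ that maps $\mathcal H_{X^0,e}$ onto $\mathcal H_{X,e}$. Moreover, $\mathcal H_R^\theta=\Phi\mathcal H^\theta_{R^0}$.*

The next fact is a form of the classical sample path criterion.

PROPOSITION 2. *If $X$ is Gaussian and $\sum_j\lambda_j^{1-\theta}=\infty$, then almost surely no nontrivial linear combination of $n$ independent copies of $X$ belongs to $\mathcal H_R^\theta$.*

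**3. Completely observed curves.** Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. A *statistic* is an $L^2(\mu)$-valued measurable function of finitely many of them. Fix slices $I_1,\ldots,I_S$ that partition the range of $Y$, with $p_s=\mathrm P(Y\in I_s)>0$, and put
$$m_s=\mathrm E\{XI(Y\in I_s)\},\qquad \widehat m_s=\frac1n\sum_{i=1}^nX_iI(Y_i\in I_s).$$
Since $\mathrm E(X|Y)=\sum_j\mathrm E(\xi_j|Y)f_j$, each $m_s$ lies in $\mathcal H_{X,e}$. To estimate the whole space we use, as HR do, the exhaustiveness condition

(C) $\operatorname{span}\{m_1,\ldots,m_S\}=\mathcal H_{X,e}$.

THEOREM 3. *Let $0<\theta\le1$.*

(a) *In any model with $\sum_j\lambda_j^{1-\theta}<\infty$,*
$$\sum_s\mathrm E\|\widehat m_s-m_s\|_\theta^2\le\frac1n\sum_j\lambda_j^{1-\theta}.$$

(b) *Let $(X^0,Y)$ be a Gaussian model whose eigenvalues satisfy $\sum_j\lambda_j^{1-\theta}=\infty$. For any countable family of statistics and any $\delta>0$, there is a $\delta$-neighbor in which, with probability one, the linear span of the statistics meets $\mathcal H_R^\theta$ only at $0$. The neighbor can be chosen so that each eigenvalue changes by a factor between $1-\delta$ and $1+\delta$.*

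The RKHS itself, $\theta=1$, always falls under (b). Along the scale of power spaces there is no intermediate regime of slow convergence: either the slice means converge at the parametric rate, or no nonzero statistic can be guaranteed a finite norm.

REMARKS. (a) The sum $\sum_j\lambda_j^{1-\theta}$ is the squared Hilbert–Schmidt norm of the inclusion of $\mathcal H_R$ in $\mathcal H_R^\theta$. The dividing line is therefore nuclear dominance, the tool with which HR place $\mathrm E(X|Y)$ in $\mathcal H_R$.

(b) The neighbor must depend on the statistics, because a constant statistic may be a lucky guess. In the proof it is drawn from a distribution that does not depend on them, and almost every draw works.

(c) Smoothness does not help. If the paths of $X^0$ lie in a separable Banach space continuously embedded in $C(T)$, such as $C^m[0,1]$, then so do those of the neighbor we construct.

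(d) Part (b) applies equally to estimated principal components. It also rules out lower confidence bounds for $R$. Given continuous covariance estimates $\widehat R_n$, apply it to the functions $\widehat R_n(\cdot,t)$, with $t$ in a countable dense set. In the resulting model, almost surely, $cR-\widehat R_n$ is nonnegative definite for no finite $c$ unless $\widehat R_n=0$.

One might hope that the only difficulty is to find elements of $\mathcal H_R$, and that it disappears if, say, trigonometric polynomials are known to be dense there. The next result shows otherwise. For a $p$-dimensional estimator $\widehat E_n$, consider its largest principal angle with $\mathcal H_{X,e}$ in $\mathcal H_R$, defined to be $\pi/2$ if $\widehat E_n\not\subset\mathcal H_R$. Call $\widehat E_n$ *consistent* if this angle tends to zero in probability.

THEOREM 4. *Let $(X^0,Y)$ be a Gaussian model, and let $\mathcal D$ consist of the finite linear combinations of the eigenfunctions of $R^0$.*

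(a) *There is an estimator that is consistent in every model satisfying* (C) *for which $\mathcal H_R=\mathcal H_{R^0}$ as sets.*

(b) *Suppose that $\mathcal H_{X^0,e}\not\subset\mathcal D$, and let $\delta>0$. No estimator is consistent in all the $\delta$-neighbors for which $\mathcal D$ is a dense subspace of $\mathcal H_R$.*

**4. Curves observed at finitely many points.** Let $t_1,t_2,\ldots$ be distinct and dense in $T$. At stage $n$ we observe $Y_i$ and $\mathbf X_i=(X_{i,t_1},\ldots,X_{i,t_J})^T$ for $i\le n$, where $J=J_n\to\infty$. Boldface denotes restriction to these points. All models in this section are assumed to have a nonsingular covariance matrix $\mathbf R_J$ for every $J$.

We use the norm $\|\mathbf h\|_J^2=\mathbf h^T\mathbf R_J^{-1}\mathbf h$. This is the least $\mathcal H_R$ norm of a function interpolating $\mathbf h$, so the estimator is not charged for interpolation. For $h\in\mathcal H_R$, $\|\mathbf h\|_J$ increases to $\|h\|_{\mathcal H_R}$ (HR, Proposition 5). An estimator is now a $p$-dimensional subspace of $\mathbb R^J$. Let $\alpha_{n,1}\le\cdots\le\alpha_{n,p}$ be its principal angles with $\operatorname{span}\{\mathbf f_1,\ldots,\mathbf f_p\}$ in this norm.

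Our estimators start from a pilot estimate of the indices. Write
$$\widehat{\mathbf R}=\frac1n\sum_i\mathbf X_i\mathbf X_i^T,\qquad \widehat{\mathbf K}=\sum_s\widehat p_s^{-1}\widehat{\mathbf m}_s\widehat{\mathbf m}_s^T,$$
where the $\widehat p_s$ are the slice frequencies. Ordinary SIR takes the $p$ leading solutions of $\widehat{\mathbf K}\beta=\lambda\widehat{\mathbf R}\beta$. Apply it using only the first $n'=\lfloor n^{1/2}\rfloor$ curves and the first $J'=\min(J_n,\lfloor n^{1/5}\rfloor)$ points. Pad the solutions with zeros to obtain $\widehat\beta_1,\ldots,\widehat\beta_p\in\mathbb R^J$. The following condition holds in all Gaussian models:

(M) For some finite $c$, $\mathrm E\zeta^4\le c(\mathrm E\zeta^2)^2$ for all $\zeta\in L_X^2$.

LEMMA 5. *Under* (C) *and* (M), *$\operatorname{span}\{\widehat\beta_j^T\mathbf X\}$ has a basis that converges in probability to $\xi_1,\ldots,\xi_p$ in the norm of $L_X^2$. Here $X$ is a new curve, independent of the data.*

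Thus the indices are estimable however fast $J_n$ grows. Replacing $\Psi_X$ by its empirical version gives the plug-in estimator
$$\operatorname{span}\{\widehat{\mathbf R}\widehat\beta_1,\ldots,\widehat{\mathbf R}\widehat\beta_p\},\tag{1}$$
where $\widehat{\mathbf R}$ uses all the data. Let $\nu$ be the largest eigenvalue of HR's sliced operator $L^{\mathcal G}=\sum_sp_s^{-1}m_s\otimes_{\mathcal H_R}m_s$. In a Gaussian model $\nu<1$, because a nonzero Gaussian variable cannot be constant on each slice.

THEOREM 6. (a) *Suppose that $J_n/\log n\to\infty$. For every Gaussian model, every $\delta>0$ and every sequence of estimators, there is a $\delta$-neighbor in which*
$$\liminf_{n\to\infty}\frac n{J_n}\tan^2\alpha_{n,1}\ge1\qquad\text{a.s.}$$
*This remains true if the estimators are also given the index values of all $n$ curves.*

(b) *Suppose that $J_n/n\to\gamma<\infty$. In every Gaussian model satisfying* (C), *the estimator* (1) *has $\tan^2\alpha_{n,j}\xrightarrow{p}\gamma$ for each $j$.*

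(c) *Under the assumptions of* (b), *every estimator contained in $\operatorname{span}\{\widehat{\mathbf m}_1,\ldots,\widehat{\mathbf m}_S\}$ has $\tan^2\alpha_{n,1}\ge\gamma/\nu-o_p(1)$.*

REMARKS. (a) The proof of (a) applies along subsequences. Hence an estimator whose angles tend to zero in all Gaussian models satisfying (C) exists if and only if $J_n=o(n)$.

(b) The proof of (b) uses only the conclusion of Lemma 5. Any consistent estimator of the indices therefore gives an optimal plug-in estimator, and the optimum does not depend on the link or on the noise in $Y$.

(c) For SIR on all the data with no truncation, $\widehat{\mathbf R}\widehat\beta$ is proportional to $\widehat{\mathbf K}\widehat\beta$. By (c), this method is strictly suboptimal when $0<\gamma<1$.

Without normality, both the optimal constant and the optimal estimator change. For $p=1$, consider the line spanned by
$$\widehat{\mathbf f}=\frac1{n-n'}\sum_{i>n'}\operatorname{sgn}(\widehat\beta_1^T\mathbf X_i)\,\mathbf X_i.\tag{2}$$

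THEOREM 7. *Let $p=1$ and $J_n/n\to\gamma<\infty$. Fix a law for $(\xi,Y)$ such that $\mathrm E\xi=0$, $\mathrm E\xi^2=1$, $\mathrm E\xi^4<\infty$, $\mathrm P(\xi=0)=0$ and $\mathrm E\{\xi I(Y\in I_s)\}\ne0$ for some $s$. Let $\mathcal P$ be the class of models with this law that satisfy* (M). *Then*
$$\inf_{\{\widehat E_n\}}\ \sup_{\mathcal P}\ \limsup_{n\to\infty}\mathrm E\sin^2\alpha_{n,1}=\frac{\gamma}{\gamma+(\mathrm E|\xi|)^2},$$
*and the infimum is attained by* (2).

For a normal index, $(\mathrm E|\xi|)^2=2/\pi$. Assuming (IR2) and (M) in place of a Gaussian predictor then costs a factor of exactly $\pi/2$ in sample size.

**5. Examples.**

EXAMPLE 1. Let $X^0$ be Brownian motion on $[0,1]$, let $\mu$ be Lebesgue measure, and let $Y=\xi$ be the value of $X^0$ at time $1$. Then $X^0_t=\xi t+W_t$, where $W$ is a Brownian bridge independent of $\xi$. Fix a typical path $G$ of another bridge and put
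$$X=\xi f+W,\qquad f(t)=t+\varepsilon G(t).$$
The index is still observed without error. The RKHS is the orthogonal sum of $\operatorname{span}\{f\}$ and the Sobolev space $H_0^1$.

The least squares estimate of $f$ differs from $f$ by a Brownian bridge divided by $(\sum_iY_i^2)^{1/2}$. It converges uniformly, yet it never belongs to $\mathcal H_R$. On $J$ points of $(0,1]$ that include $1$, its squared tangent is a ratio $\chi^2_{J-1}/\chi_n^2$ of independent variables.

For Brownian motion $\lambda_j\asymp j^{-2}$, so the two cases of Theorem 3 are $\theta<1/2$ and $\theta\ge1/2$. Theorem 4(b) also applies, because $t$ is not a finite combination of the functions $\sin\{(j-1/2)\pi t\}$.

EXAMPLE 2. The two simulations in HR have Gaussian predictors, with $(n,J)=(100,100)$ and $(80,120)$. At these ratios the limiting angles in Theorem 6(b) are $45^\circ$ and about $51^\circ$. For the first simulation, HR report correlations above $0.98$ between the true and estimated index, which corresponds to less than $12^\circ$.

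**6. Proofs.** In the proofs of Proposition 2, Theorem 3(b) and Theorem 4, $(\lambda_j,\phi_j)$ are the eigenpairs of the base Gaussian process, and $\mathbb H$ is the closed span of the $\phi_j$. Put
$$x_{[j]}=\lambda_j^{-1/2}\langle x,\phi_j\rangle,\qquad w_j=\lambda_j^{1-\theta},\qquad s_N=\sum_{j\le N}w_j.$$
The base process lies in $\mathbb H$ a.s., and these coordinates of it are independent standard normal variables. An element $x\in\mathbb H$ belongs to the base power space exactly when $\sum_jw_jx_{[j]}^2<\infty$. When $s_N\to\infty$, limits in $N$ are taken along a fixed subsequence on which $\sum1/s_N<\infty$. Euclidean norms are written $|\cdot|$.

PROOF OF PROPOSITION 1. The operator $\Phi$ is invertible on $L^2(\mu)$, and $X-X^0=\Delta X^0=\Delta\Phi^{-1}X$. Thus $X_t-X_t^0$ is a bounded linear functional of $X^0$, and also of $X$. It follows that $L_X^2=L^2_{X^0}$. Also $\sup_t|X_t-X_t^0|\le\tau\|X^0\|$. The eigenvalue bounds follow from $Q=\Phi Q^0\Phi^*$, where $Q^0$ is the covariance operator of $X^0$.

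The identity $\Psi_X=\Phi\Psi_{X^0}$ gives the isometry. For a contraction $C$ and $A\ge0$, Hansen's (1980) inequality states that $CA^\theta C^*\le(CAC^*)^\theta$. With $C=\Phi/\|\Phi\|$, it yields
$$\Phi(Q^0)^\theta\Phi^*\le\|\Phi\|^{2-2\theta}Q^\theta.$$
An inequality $AA^*\le cBB^*$ implies that the range of $A$ lies in that of $B$ [Douglas (1966)]. Hence $\Phi\mathcal H_{R^0}^\theta\subset\mathcal H_R^\theta$. The same argument applies to $\Phi^{-1}$. $\square$

PROOF OF PROPOSITION 2. Let $g_j\in\mathbb R^n$ collect the $j$th coordinates of the $n$ copies. Since $w_j\le w_1$, the matrix $s_N^{-1}\sum_{j\le N}w_jg_jg_j^T-I$ has mean square $O(1/s_N)$, so it tends to zero a.s. On that event, $\sum_jw_j(a^Tg_j)^2=\infty$ for all $a\ne0$. $\square$

PROOF OF THEOREM 3. In (a), $\mathrm E\|X\|_\theta^2=\sum_j\lambda_j^{1-\theta}$, and
$$\mathrm E\|\widehat m_s-m_s\|_\theta^2\le n^{-1}\mathrm E\{\|X\|_\theta^2I(Y\in I_s)\}.$$
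Summing over $s$ gives the bound. We prove (b) in three steps.

*Step 1: a random neighbor.* Let $G_1,G_2,\ldots$ be independent copies of $X^0$, independent of the sample $(X_i^0,Y_i)$, and put
$$\Delta x=\varepsilon\sum_k2^{-k}\langle x,\phi_k\rangle G_k,\qquad \Phi=I+\Delta,\qquad X_i=\Phi X_i^0 .$$
The norm of $\Delta:L^2(\mu)\to C(T)$ is at most $\varepsilon\sum_k2^{-k}\sup_t|G_k(t)|$, which is finite a.s. For small $\varepsilon$, with positive probability it is small enough for Proposition 1 to give the required neighbor and eigenvalue bounds.

By Fubini's theorem and Proposition 1(b), it now suffices to prove the following. If $h_1,\ldots,h_q$ are statistics of the first $n$ observations, then almost surely, under the joint law,
$$\operatorname{span}\{h_1,\ldots,h_q\}\cap\Phi\mathcal H_{R^0}^\theta=\{0\}.\tag{3}$$

*Step 2: the part of $\Delta$ that the data do not reveal.* We have
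$$(\Delta x)_{[j]}=\langle\zeta_j,x\rangle,\qquad \zeta_j=\varepsilon\sum_k2^{-k}(G_k)_{[j]}\phi_k .$$
The $\zeta_j$ are i.i.d. Gaussian elements of $\mathbb H$, with a trace-class covariance $B$ that is injective on $\mathbb H$.

Condition on $(X_i^0,Y_i)$, $i\le n$, and let $\mathcal S$ be the span of these $X_i^0$. The observations are then functions of the variables $y_{ji}=\langle\zeta_j,X_i^0\rangle$. Gaussian regression gives
$$\zeta_j=\sum_{i\le n}y_{ji}a_i+\zeta_j',$$
where the $a_i\in\mathbb H$ are nonrandom and the $\zeta_j'$ are i.i.d., Gaussian and independent of all the $y_{ji}$. Their covariance $B'$ satisfies
$$\langle B'u,u\rangle=\min_{x\in\mathcal S}\langle B(u-x),u-x\rangle .\tag{4}$$

Define $A_N:\mathbb H\to\mathbb R^N$ by $A_Nu=(w_j^{1/2}\langle\zeta_j',u\rangle)_{j\le N}$. Let $P_N$ be the orthogonal projection of $\mathbb R^N$ onto the span of the $q+n$ vectors
$$(w_j^{1/2}(h_l)_{[j]})_{j\le N},\quad l\le q,\qquad\qquad (w_j^{1/2}y_{ji})_{j\le N},\quad i\le n.$$
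Then $P_N$ is independent of $A_N$, and $\mathrm EA_NA_N^*=\operatorname{tr}(B')\operatorname{diag}(w_1,\ldots,w_N)$. Therefore
$$\mathrm E\|P_NA_N\|_{\rm HS}^2\le(q+n)w_1\operatorname{tr}(B').$$
Since $A_N^*A_N=\sum_{j\le N}w_j\zeta_j'\otimes\zeta_j'$ is a sum of independent terms,
$$\mathrm E\|s_N^{-1}A_N^*A_N-B'\|_{\rm HS}^2\le w_1\mathrm E\|\zeta_1'\|^4/s_N .$$
These two bounds show that, almost surely,
$$s_N^{-1}|(I-P_N)A_Nu|^2\to\langle B'u,u\rangle\qquad\text{for all }u\in\mathbb H\text{ simultaneously}.\tag{5}$$

*Step 3: conclusion.* Suppose that $h=\Phi u$ lies in the span of the $h_l$, with $u\in\mathcal H^\theta_{R^0}$. Then
$$\langle\zeta_j',u\rangle=h_{[j]}-\sum_iy_{ji}\langle a_i,u\rangle-u_{[j]} .$$
After weighting by $w_j^{1/2}$, the first two terms on the right are annihilated by $I-P_N$. Thus, for every $N$,
$$|(I-P_N)A_Nu|^2\le\sum_jw_ju_{[j]}^2<\infty.$$
By (5), $\langle B'u,u\rangle=0$. By (4) and the injectivity of $B$, $u\in\mathcal S$. Proposition 2 then gives $u=0$, which proves (3).

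The argument conditions on the unperturbed sample, so it also applies when the statistics use the index values. $\square$

PROOF OF THEOREM 4. (a) Two RKHSs that agree as sets have equivalent norms, and $cR^0-R$ is then nonnegative definite for some $c$ [Aronszajn (1950)]. Hence $\mathrm EX_{[j]}^2\le c$. If $\Pi_k$ projects onto $\operatorname{span}\{\phi_1,\ldots,\phi_k\}$, then
$$\mathrm E\|\Pi_k\widehat m_s-m_s\|^2_{\mathcal H_{R^0}}\le ck/n+\|(I-\Pi_k)m_s\|^2_{\mathcal H_{R^0}} .$$
This tends to zero for $k=\lfloor n^{1/2}\rfloor$. Under (C), the leading $p$-dimensional eigenspace of $\sum_s\Pi_k\widehat m_s\otimes\Pi_k\widehat m_s$, computed in $\mathcal H_{R^0}$, is therefore consistent.

(b) Suppose that $\widehat E_n$ is consistent in all the stated neighbors. Orthogonality and lengths of functions refer here to $\mathcal H_{R^0}$. Choose a unit vector $f\in\mathcal H_{X^0,e}\setminus\mathcal D$, and $0<\tau<1$ with $\tau^2\mathrm E\|X^0\|^2\le\delta^2$.

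*Step 1: construction.* We choose integers $k_a$ and finite blocks $B_a$ of integers, ordered as $k_1<B_1<k_2<B_2<\cdots$, with $f_{[k_a]}\ne0$. In $\operatorname{span}\{\phi_j,j\in B_a\}$, take orthonormal functions $e_{a,1},\ldots,e_{a,d_a}$ orthogonal to $\mathcal H_{X^0,e}$, where $d_a=|B_a|-p$. With independent random signs $\epsilon_{a,l}$, put
$$r_a=\frac{2a}{|f_{[k_a]}|},\qquad g_a=\frac{r_a}{\sqrt{d_a}}\sum_l\epsilon_{a,l}e_{a,l},\qquad \Delta_ax=x_{[k_a]}g_a .$$
Let $\Phi_a=I+\sum_{b\le a}\Delta_b$ and $\Phi=I+\sum_b\Delta_b$.

All products $\Delta_a\Delta_b$ vanish, so the inverses are obtained by changing the sign of the sums. Each of these operators therefore maps $\mathcal D$ onto $\mathcal D$. We will arrange that $\Delta_a:L^2(\mu)\to C(T)$ has norm at most $\tau2^{-a}$. By Proposition 1, all of them then define $\delta$-neighbors in which $\mathcal D$ is dense.

The choices at stage $a$ are made in the following order. First choose $k_a$. Let $\mathcal A_a$ be the event that the largest angle of $\widehat E_{n_a}$, computed for the model $\Phi_{a-1}X^0$, is at most $|f_{[k_a]}|/2$. There are finitely many possible values of $\Phi_{a-1}$. By consistency, we can choose $n_a>n_{a-1}$ so that $\mathcal A_a$ has probability at least $1-2^{-a}$ in each of the corresponding models.

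Next, $|g_a(t)|^2\le r_a^2\sum_{j\ge\min B_a}\lambda_j\phi_j(t)^2$. By Mercer's theorem, the bound on $\Delta_a$ holds if $B_a$ starts far enough out, whatever its length. Finally, take $d_a$ so large that, for $V\sim\chi^2_{n_a}$,
$$\mathrm E\min\bigl[1,\{\exp(r_a^4V^2/(2d_a))-1\}^{1/2}\bigr]\le2^{-a}.\tag{6}$$

*Step 2: later stages are undetectable.* We use the sign-mixture argument of Ingster; see Ingster and Suslina (2003). The coordinates of $X^0$ along the $e_{b,l}$ are independent standard normal variables. By (IR1), they are independent of $Y$ and the rest of $X^0$ jointly.

Condition on the responses and on the rest of the curves. In $n_b$ observations, $\Delta_b$ shifts the vector of coordinates along each $e_{b,l}$ by $\pm v$, where $|v|^2=r_b^2V/d_b$ and $V=\sum_{i\le n_b}(X^0_i)_{[k_b]}^2$. The $\chi^2$ divergence of the resulting mixture from the unshifted law is
$$\cosh^{d_b}(|v|^2)-1\le\exp\{r_b^4V^2/(2d_b)\}-1.$$
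The blocks are conditionally independent, and $\Phi=\Phi_{a-1}(I+\sum_{b\ge a}\Delta_b)$. Fix the signs before stage $a$ and average over the others. By (6), the laws of the first $n_a$ observations under $\Phi$ and under $\Phi_{a-1}$ differ in total variation by at most $\sum_{b\ge a}2^{-b}$.

Thus, for data generated under $\Phi$, the event $\mathcal A_a$ fails with probability at most $3\cdot2^{-a}$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix all the signs so that, almost surely, $\mathcal A_a$ occurs for all large $a$.

*Step 3: the true angle.* On $\mathcal A_a$, the space $\widehat E_{n_a}$ contains $h=\Phi_{a-1}u$ for a unit vector $u$ within $|f_{[k_a]}|/2$ of $f$. Hence $|u_{[k_a]}|r_a\ge a$. Now
$$\Phi^{-1}h=u-\sum_{b\ge a}u_{[k_b]}g_b .$$
The $g_b$ occupy disjoint blocks and are orthogonal to $\mathcal H_{X^0,e}$. So either $\Phi^{-1}h\notin\mathcal H_{R^0}$, or it has length at least $a-1$ while its projection on $\mathcal H_{X^0,e}$ has length at most $1$. By Proposition 1(b), the largest angle in the model $\Phi X^0$ tends to $\pi/2$ along $n_a$. This contradicts consistency. $\square$

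For the remaining proofs, put
$$\mathbf z=\mathbf R_J^{-1/2}\mathbf X,\qquad \mathbf C=\mathbf R_J^{-1/2}\widehat{\mathbf R}\mathbf R_J^{-1/2},\qquad \mathbf b_j=\mathbf R_J^{-1/2}\mathbf f_j.$$
Then $\mathbf b_j^T\mathbf z$ is the projection of $\xi_j$ on the span of the observed coordinates. It tends to $\xi_j$ in $L_X^2$ as $J\to\infty$, and so $\mathbf b_j^T\mathbf b_k\to\delta_{jk}$.

We also use a standard bound [Davidson and Szarek (2001)]. The singular values of an $N\times q$ standard Gaussian matrix, $N\ge q$, all lie within $\sqrt q+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

PROOF OF LEMMA 5. Use the notation above with $(n',J')$ in place of $(n,J)$. By (M),
$$\mathrm E\|\mathbf C-I\|_{\rm HS}^2\le\frac{\mathrm E|\mathbf z|^4}{n'}\le\frac{cJ'^2}{n'}\to0.$$
Also $\sum_s\mathrm E\|\widehat{\mathbf m}_s-\mathbf m_s\|_{J'}^2\le J'/n'\to0$. After whitening, $\widehat{\mathbf R}$ and $\widehat{\mathbf K}$ are therefore within $o_p(1)$, in operator norm, of $I$ and
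$$\sum_sp_s^{-1}\mathbf R_{J'}^{-1/2}\mathbf m_s\mathbf m_s^T\mathbf R_{J'}^{-1/2},$$
respectively. The range of the last matrix lies in $\operatorname{span}\{\mathbf b_j\}$. Its $p$ leading eigenvalues tend to those of $L^{\mathcal G}$, which are positive by (C). The angles between $\operatorname{span}\{\mathbf R_{J'}^{1/2}\widehat\beta_j\}$ and $\operatorname{span}\{\mathbf b_j\}$ thus tend to zero in probability. Since $\mathbf b_j^T\mathbf z\to\xi_j$, the result follows. $\square$

Both lower bounds in Section 4 come from one construction. Take a Gaussian model with indices $\xi_j^0$ and functions $f_j^0$, and put $W=X^0-\sum_j\xi_j^0f_j^0$. Let $(\xi,Y)$ be any pair independent of $W$, with $\mathrm E\xi=0$ and $\mathrm E\xi\xi^T=I$. Let $\sigma$ be a positive function of $\xi$ with $\mathrm E\sigma^2=1$. Draw independent copies $G_1,\ldots,G_p$ of $W$, independently of everything else, and put
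$$X=\sum_j\xi_jf_j+\sigma W,\qquad f_j=f_j^0+\varepsilon G_j .\tag{7}$$

LEMMA 8. *Suppose that $J_n/\log n\to\infty$ and that $\mathrm E(\xi\xi^T/\sigma^2)$ is finite, with largest eigenvalue $\kappa$. Fix $\varepsilon>0$ and a sequence of estimators, which may use the index values. For almost every $(G_1,\ldots,G_p)$, formula* (7) *defines a model with indices $\xi$ and nonsingular $\mathbf R_J$, in which*
$$\liminf_n\,(n/J_n)\tan^2\alpha_{n,1}\ge1/\kappa\qquad\text{a.s.}$$

PROOF. *Step 1: the model.* Clearly $L_X^2\subset\operatorname{span}\{\xi_j\}\oplus\sigma L_W^2$. If an element $a^T\xi+\sigma\omega$ of the larger space is orthogonal to all $X_t$, then $\sum_ja_jf_j+\mathrm E(\omega W)=0$. Hence $\sum_ja_jG_j\in\mathcal H_{R^0}$. Each $G_j$ differs from an independent copy of $X^0$ by an element of $\mathcal H_{R^0}$. Proposition 2 gives $a=0$, and then $\omega=0$.

The two spaces are therefore equal. Conditions (IR1) and (IR2) follow from the independence of $W$ and $(\xi,Y)$, and $\Psi_X(\xi_j)=f_j$.

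Let $\mathbf F=(\mathbf f_1,\ldots,\mathbf f_p)$ and $\Sigma=\operatorname{cov}(\mathbf W)$, so that $\mathbf R_J=\Sigma+\mathbf F\mathbf F^T$. Each $\mathbf G_j$ lies in the range of $\Sigma$. Hence $\mathbf R_J$ has the same range as $\mathbf R_J^0$ and is nonsingular. The rank $r$ of $\Sigma$ is at least $J-p$. Write $\Sigma=\mathbf O\Lambda\mathbf O^T$, where $\mathbf O$ has $r$ orthonormal columns and $\Lambda$ is positive and diagonal, and put $\mathbf A=\Lambda^{-1/2}\mathbf O^T$.

*Step 2: a bound on the angle.* Decompose a nonzero $\mathbf h\in\widehat E_n$ orthogonally in $\|\cdot\|_J$ as
$$\mathbf h=\mathbf Fa+\mathbf R_J\mathbf y,\qquad \mathbf F^T\mathbf y=0.$$
Then $\mathbf R_J\mathbf y=\Sigma\mathbf y$, and
$$\|\mathbf R_J\mathbf y\|_J^2=\mathbf y^T\Sigma\mathbf y=|\mathbf A(\mathbf h-\mathbf Fa)|^2.$$
Also $\|\mathbf Fa\|_J\le|a|$, and $a=0$ gives a right angle. Consequently,
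$$\tan^2\alpha_{n,1}\ge\min_{|a|=1}\ \min_{\mathbf h\in\widehat E_n}|\mathbf A\mathbf Fa-\mathbf A\mathbf h|^2.\tag{8}$$

*Step 3: the posterior.* Now regard the $G_j$ as random. Let $\xi_{(i)}$ and $\sigma_i$ be the values of $\xi$ and $\sigma$ for curve $i$. Then
$$\mathbf A\mathbf X_i=\mathbf A\mathbf F\xi_{(i)}+\sigma_i\mathbf A\mathbf W_i,\qquad \mathbf A\mathbf W_i\sim N(0,I_r).$$
The component of $\mathbf X_i$ orthogonal to the range of $\Sigma$ is a function of $\xi_{(i)}$ alone. A priori, the rows of $\mathbf A\mathbf F$ are independent and Gaussian with covariance $\varepsilon^2I$. Given the data and the index values, the conjugate normal formula therefore yields
$$\mathbf A\mathbf F=\mathbf M+\mathbf Z\mathbf V_n^{-1/2},\qquad \mathbf V_n=\varepsilon^{-2}I+\sum_{i\le n}\xi_{(i)}\xi_{(i)}^T/\sigma_i^2 .$$
Here $\mathbf M$ is the posterior mean, and $\mathbf Z$ is an $r\times p$ standard Gaussian matrix independent of the conditioning variables.

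Project (8) onto a subspace of dimension $J-3p$ orthogonal to $\mathbf A\widehat E_n$ and to the columns of $\mathbf M$. This gives
$$\tan^2\alpha_{n,1}\ge\lambda_{\min}(\mathbf Z_n^T\mathbf Z_n)/\lambda_{\max}(\mathbf V_n),$$
where $\mathbf Z_n$ is a $(J_n-3p)\times p$ standard Gaussian matrix. By the singular value bound with $x=2\sqrt{\log n}$ and the Borel–Cantelli lemma, the numerator is $J_n\{1+o(1)\}$ a.s. By the strong law, the denominator is $n\{\kappa+o(1)\}$ a.s. Fubini's theorem completes the proof. $\square$

PROOF OF THEOREM 6. (a) In a Gaussian model, $W$ is independent of $(\xi^0,Y)$. Apply Lemma 8 with $\xi=\xi^0$ and $\sigma=1$, so that $\kappa=1$. For small $\varepsilon$, (7) is a $\delta$-neighbor with positive probability.

For (b) and (c), choose an orthogonal matrix $(\mathbf U,\mathbf U_\perp)$ such that the $p$ columns of $\mathbf U$ span $\{\mathbf b_j\}$ and $\mathbf U-(\mathbf b_1,\ldots,\mathbf b_p)\to0$. The standard normal vector $\mathbf U_\perp^T\mathbf z$ is uncorrelated with $\xi$ and with $\mathbf U^T\mathbf z$. By (IR1), it is independent of $(\mathbf U^T\mathbf z,Y)$.

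Let $\mathbf g_i$ be a function of $(\mathbf U^T\mathbf z_i,Y_i)$, of fixed dimension, with $\Gamma_n=n^{-1}\sum_i\mathbf g_i\mathbf g_i^T\xrightarrow{p}\Gamma$. Given the $\mathbf g_i$, the matrix $\mathbf N=n^{-1}\sum_i\mathbf U_\perp^T\mathbf z_i\mathbf g_i^T$ has $J-p$ independent $N(0,\Gamma_n/n)$ rows. Hence
$$\mathbf N^T\mathbf N\xrightarrow{p}\gamma\Gamma.\tag{9}$$

(b) The estimator (1) depends only on the span of the $\widehat\beta_j$. By Lemma 5, we may change basis so that $|\mathbf R_J^{1/2}\widehat\beta_j-\mathbf b_j|\xrightarrow{p}0$. Since $J=O(n)$, the operator norm of $\mathbf C$ is $O_p(1)$. After whitening, the vectors in (1) are therefore the columns of $\mathbf C\mathbf U+o_p(1)$.

Now $\mathbf U^T\mathbf C\mathbf U\xrightarrow{p}I$. By (9) with $\mathbf g_i=\mathbf U^T\mathbf z_i$, the Gram matrix of $\mathbf U_\perp^T\mathbf C\mathbf U$ tends to $\gamma I$. Thus every squared tangent tends to $\gamma$.

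(c) Consider $\sum_sc_s\widehat{\mathbf m}_s$ with $\sum_sp_sc_s^2=1$, and apply (9) with $\mathbf g_i$ the vector of slice indicators. Uniformly in $c$, the component orthogonal to the target has squared length $\gamma+o_p(1)$. The component in the target has length at most
$$\Bigl\|\sum_sc_sm_s\Bigr\|_{\mathcal H_R}+O_p(n^{-1/2})\le\nu^{1/2}+O_p(n^{-1/2}).$$
Taking the ratio proves (c). $\square$

PROOF OF THEOREM 7. Put $\rho=\mathrm E|\xi|$. The lower bound is trivial for $\gamma=0$, so let $\gamma>0$. Take any continuous Gaussian process with nonsingular $\mathbf R_J^0$, and any unit index. One such process is $\sum_k2^{-k}g_k\psi_k$, with independent standard normal $g_k$ and with $\{\psi_k\}$ dense in the unit ball of $C(T)$.

Apply Lemma 8 with the prescribed law of $(\xi,Y)$ and $\sigma^2=|\xi|/\rho$. Then $\kappa=\rho^2$. The resulting model satisfies (M), because
$$\mathrm E(a\xi+\sigma\omega)^4\le8a^4\mathrm E\xi^4+24\,\mathrm E\sigma^4(\mathrm E\omega^2)^2.$$
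It thus belongs to $\mathcal P$, and $\liminf\tan^2\alpha_{n,1}\ge\gamma/\rho^2$ a.s. Fatou's lemma gives the lower bound.

For the upper bound, note that every model in $\mathcal P$ satisfies (C). Condition on the first $n'$ observations, and put $g=\operatorname{sgn}(\widehat\beta_1^T\mathbf X)$. By Lemma 5 and $\mathrm P(\xi=0)=0$, after a change of sign if necessary, the $L^2$ distance between $g$ and $\operatorname{sgn}\xi$ is $o_p(1)$. By (IR2), $\mathrm E(X\operatorname{sgn}\xi)=\rho f_1$. The map $g\mapsto\mathrm E(gX)$ is a contraction from $L^2$ into $\mathcal H_R$. Hence the conditional mean of (2) is within $o_p(1)$ of $\rho\mathbf f_1$ in $\|\cdot\|_J$.

Let $\mathbf d$ be the deviation of (2) from that mean. Since $g^2\le1$, the covariance of $\mathbf R_J^{-1/2}\mathbf d$ is at most $I/(n-n')$. So $\mathrm E\|\mathbf d\|_J^2\le\gamma+o(1)$, and the component of $\mathbf d$ along $\mathbf f_1$ is $o_p(1)$. As $\|\mathbf f_1\|_J\to1$,
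$$\tan\alpha_{n,1}\le\|\mathbf d\|_J/\rho+o_p(1).$$
The function $x\mapsto x/(x+\rho^2)$ is bounded, increasing and concave on $[0,\infty)$. Jensen's inequality now gives $\limsup\mathrm E\sin^2\alpha_{n,1}\le\gamma/(\gamma+\rho^2)$. $\square$

## REFERENCES

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* **68** 337–404.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* **17** 413–415.

Driscoll, M. F. (1973). The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. *Z. Wahrsch. Verw. Gebiete* **26** 309–316.

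Hansen, F. (1980). An operator inequality. *Math. Ann.* **246** 249–250.

Hsing, T. and Ren, H. (2009). An RKHS formulation of the inverse regression dimension-reduction problem. *Ann. Statist.* **37** 726–755.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104** 682–693.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

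Lukić, M. N. and Beder, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.* **353** 3945–3969.

Steinwart, I. (2019). Convergence types and rates in generic Karhunen–Loève expansions with applications to sample path properties. *Potential Anal.* **51** 361–395.
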